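# A SHORT PROOF OF THE MAXIMUM DISCREPANCY THEOREM FOR CLUSTER DATA

Claude

*Autonomous unpublished manuscript*

Simultaneous inference in the semiparametric cluster model of Zhang, Fan and Sun rests on a Gumbel limit for the largest standardized error of a local linear estimator. We derive this limit from its classical counterpart for a stationary Gaussian process by one elementary replacement inequality, which is proved here. The same inequality controls the design matrix, the conditional variance and the Gaussian approximation. No strong approximation, truncation, entropy bound or anti-concentration inequality is used. The argument covers both kinds of kernel and all bandwidths in the original theorem. The printed statement needs two corrections, to a centering constant and to a moment exponent, and we show that it is false without them.

*AMS 2000 subject classifications.* Primary 62G08; secondary 62G15, 60G70.

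*Key words and phrases.* Varying-coefficient models, cluster effect, simultaneous confidence band, Lindeberg replacement.

## 1. Introduction.

1.1. *Preamble.* A confidence band for a curve requires the distribution of the largest estimation error over an interval. For varying-coefficient models with random cluster effects, this distribution is the subject of Theorem 6 of Zhang, Fan and Sun [14], on which their bands and tests are built. The extremes of a stationary Gaussian process are classical. The difficulty lies in getting from the estimator to such a process.

The traditional route is strong approximation. Bickel and Rosenblatt [1] use it for density estimators, Härdle [7] for $M$-smoothers and Fan and Zhang [6] for varying coefficients. The argument in [14] bins the design, couples partial sums with a Wiener process, sums by parts and passes through three Gaussian processes. Clustering is awkward on this route, because observations ordered by the smoothing variable are not independent. Other approaches, developed for time series, include Zhao and Wu [15] and Liu and Wu [11].

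Chernozhukov, Chetverikov and Kato [3] approximate the supremum alone, using Stein's method and empirical process inequalities. Their result for kernel sums with unbounded responses assumes a continuous kernel and bounded conditional fourth moments. It produces a nonstationary Gaussian process, which can then be compared with a stationary one by the inequalities of [4]. The random design matrix and the variance need further estimates. Recent proofs for related models, such as Kim and Choi [8] and Li and Peng [9], also pass through an intermediate Gaussian approximation.

Our tool is the replacement method of Lindeberg [10], which Chatterjee [2] applies to smoothed maxima. The closest result to our Lemma 1 is that of Sun [13], who treats matched covariances under moments of order between two and three. For orders up to two, the lemma is a relative of Nemirovski's inequality (see Dümbgen et al. [5]). We claim no novelty for the method. Our contribution is to show that its crudest form, applied to whole clusters, performs the entire reduction.

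1.2. *A motivating calculation.* Suppose there are $n$ observations and the bandwidth is $h=n^{-\rho}$. One cluster contributes a function of supremum norm about $(nh)^{-1/2}$ to the standardized error. The Lyapunov ratio of order $r$, computed in that norm, is therefore about

$$n(nh)^{-r/2}. \tag{1.1}$$

For $r=3$, this is a negative power of $n$ exactly when $\rho<1/3$, which is the upper limit in [14]. Thus nothing finer than Lyapunov's condition is needed.

Two further observations shorten the proof. First, the design matrix and the conditional variance are quadratic in the same contributions, so their Lyapunov ratio of order $r/2$ is again (1.1). Second, the stationary Gaussian process is a weighted sum of independent copies of itself, one for each cluster. Each cluster can be exchanged directly for its copy. Nonstationarity and within-cluster dependence then enter only as a covariance error of order $h$.

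Section 2 recalls the model and the estimator. Section 3 states the theorem and explains the two corrections, and Section 4 gives the resulting band. The conditions and proofs are in the Appendix.

## 2. Estimation procedure.

2.1. *The model and the estimator.* For $j=1,\ldots,n_i$ and $i=1,\ldots,m$, the model of [14] is

$$y_{ij}=X_{ij}^T\Big\{\boldsymbol\alpha_0(U_{ij})+\sum_{k=1}^q\boldsymbol\alpha_k(U_{ij})z_{ik}+\mathbf e_i\Big\}+Z_i^T\boldsymbol\beta(U_{ij})+\varepsilon_{ij},$$

where $X_{ij}\in\mathbb R^p$ and $Z_i=(z_{i1},\ldots,z_{iq})^T$. The clusters are independent, the pairs $(X_{ij},U_{ij})$ are i.i.d., and the triples $(X_{ij},U_{ij},Z_i)$ have a common law. The $\varepsilon_{ij}$ are i.i.d. with mean zero and variance $\sigma^2>0$. The $\mathbf e_i$ are i.i.d. with mean zero and covariance $\Sigma$. The errors, the random effects and the collection $\mathcal D$ of all covariates are mutually independent.

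Put $n=\sum_i n_i$, $\boldsymbol\theta=(\boldsymbol\alpha_0^T,\ldots,\boldsymbol\alpha_q^T,\boldsymbol\beta^T)^T$ and

$$\Gamma_{ij}=(X_{ij}^T,\,Z_i^T\otimes X_{ij}^T,\,Z_i^T)^T,\qquad \eta_{ij}=\varepsilon_{ij}+X_{ij}^T\mathbf e_i.$$

Then $y_{ij}=\Gamma_{ij}^T\boldsymbol\theta(U_{ij})+\eta_{ij}$. Subscripts are dropped for a generic observation. Let

$$t_{ij}(u)=(U_{ij}-u)/h,\qquad \Phi_{ij}(u)=(1,t_{ij}(u))^T\otimes\Gamma_{ij}.$$

Regress $y_{ij}$ on $\Phi_{ij}(u)$ by least squares with kernel weights $K(t_{ij}(u))$. The first half of the coefficient vector is the local linear estimator $\hat{\boldsymbol\theta}(u)$.

2.2. *The standardized error.* Fix a nonzero vector $\mathbf c$, and write $\vartheta=\mathbf c^T\boldsymbol\theta$ and $\hat\vartheta=\mathbf c^T\hat{\boldsymbol\theta}$. Coordinate vectors $\mathbf c$ give the components of $\boldsymbol\alpha_k$ and $\boldsymbol\beta$ considered in [14]. We study

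$$T(u)=\frac{\hat\vartheta(u)-\vartheta(u)-\operatorname{bias}(\hat\vartheta(u)|\mathcal D)}{\{\operatorname{var}(\hat\vartheta(u)|\mathcal D)\}^{1/2}}.$$

Suppressing the argument $u$, define

$$S_i=\frac1{nh}\sum_jK(t_{ij})\Phi_{ij}\Phi_{ij}^T,\qquad \xi_i=\frac1{\sqrt{nh}}\sum_jK(t_{ij})\Phi_{ij}\eta_{ij},\qquad B_i=E(\xi_i\xi_i^T|\mathcal D).$$

Each depends on cluster $i$ only. Let $S$, $\xi$ and $B$ be their sums over $i$, and let $\tilde{\mathbf c}=(\mathbf c^T,\mathbf 0^T)^T$. The least squares formula gives $\sqrt{nh}\{\hat\vartheta-E(\hat\vartheta|\mathcal D)\}=\tilde{\mathbf c}^TS^{-1}\xi$. Hence

$$T(u)=\Psi(S(u),B(u))^T\xi(u),\qquad \Psi(S,B)=\frac{S^{-1}\tilde{\mathbf c}}{(\tilde{\mathbf c}^TS^{-1}BS^{-1}\tilde{\mathbf c})^{1/2}}. \tag{2.1}$$

## 3. Asymptotic properties.

Let $f$ be the density of $U$, let $\mu_2=\int t^2K(t)\,dt$ and $\nu_0=\int K^2(t)\,dt$, and put

$$\Omega(u)=E(\Gamma\Gamma^T|U=u),\qquad \Lambda(u)=E(\eta^2\Gamma\Gamma^T|U=u),\qquad \tau=\mathbf c^T\Omega^{-1}\Lambda\Omega^{-1}\mathbf c.$$

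The kernel has support $[-c_0,c_0]$. For an interval $[a,b]$, let $a_n=[2\log\{(b-a)/h\}]^{1/2}$. If $K(c_0)\ne0$, set

$$\omega_n=a_n+\frac1{a_n}\Big[\log\frac{K^2(c_0)}{\nu_0\pi^{1/2}}+\frac12\log\log\frac{b-a}h\Big]. \tag{3.1}$$

If $K(c_0)=0$, set

$$\omega_n=a_n+\frac1{a_n}\log\frac{\lambda_K^{1/2}}{2\pi},\qquad \lambda_K=\frac1{\nu_0}\int\dot K(t)^2\,dt. \tag{3.2}$$

THEOREM 1. *Let $h=n^{-\rho}$ with $0<\rho<1/3$, and assume conditions* (C1)–(C5) *of the Appendix. Then $T$ is defined throughout $[a,b]$ with probability tending to one, and for every real $x$,*

$$P\Big\{a_n\Big(\sup_{u\in[a,b]}|T(u)|-\omega_n\Big)<x\Big\}\to\exp(-2e^{-x}).$$

This is Theorem 6 of [14], stated there for $1/5\le\rho<1/3$, with the following two corrections.

REMARK 1. The constant (3.1) agrees with [14]. In (3.2), that paper prints $\lambda_K/(4\pi)$ in place of $\lambda_K^{1/2}/(2\pi)$. By Theorem 1, the printed constant is correct only if $\lambda_K=4$. Formula (3.2) is the classical one; see [1] and [8].

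REMARK 2. Condition (C1) asks that $\Gamma$ and $\Gamma\eta$ have a moment of order $r>2/(1-\rho)$, so third moments always suffice. In [14], the variables $\varepsilon$, $\mathbf e$ and $Z$ have fourth moments, and $X$ has a moment of order $2d$ for some $d>2$. When $Z$ is independent of $X$, these give $r=\min(d,4)$. Our requirement then amounts to reading $d>2/(1-\rho)$ for $d>2$. Under arbitrary dependence between $Z$ and $X$, Hölder's inequality gives $r=4d/(d+4)$.

The coupling lemma quoted in [14] assumes exponential moments, which the conditions there do not supply. The next theorem shows that $d>2$ is indeed insufficient and that the threshold $2/(1-\rho)$ cannot be lowered. We make no claim at the threshold itself.

THEOREM 2. *Let $h=n^{-\rho}$ with $0<\rho<1/3$, and let $2<d<2/(1-\rho)$. There is a model with $X$, $U$ and $Z$ independent that satisfies conditions* (1)–(9) *of* [14] *with this $d$, and in which, for some $\epsilon>0$,*

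$$\liminf_{n\to\infty}P\Big\{\sup_{u\in[a,b]}|T(u)|>n^\epsilon\Big\}\ge\frac12.$$

## 4. Confidence bands.

Let $x_\alpha=-\log\{-\tfrac12\log(1-\alpha)\}$. By Theorem 1, the band

$$\hat\vartheta(u)-\operatorname{bias}(\hat\vartheta(u)|\mathcal D)\pm(\omega_n+x_\alpha/a_n)\{\operatorname{var}(\hat\vartheta(u)|\mathcal D)\}^{1/2}$$

covers $\vartheta$ on $[a,b]$ with limiting probability $1-\alpha$. If $K(c_0)=0$ and the printed constant is used, the limit is $(1-\alpha)^{2/\sqrt{\lambda_K}}$. The Epanechnikov kernel has $\lambda_K=5/2$, so a nominal 95% band then has limiting coverage of about 93.7%.

Since $\sup|T|=O_P(a_n)$, the bias and variance may be replaced by estimators. It suffices that, uniformly in $u$, the bias error is $o_P(a_n^{-1})$ standard deviations and the relative variance error is $o_P(a_n^{-2})$. Particular estimators are studied in Section 4 of [14], which we do not revisit.

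## APPENDIX

For a vector or matrix, $\|\cdot\|$ is the largest absolute entry. The letter $C$ denotes constants that do not depend on $n$, $i$ or $u$. We assume the following, for some bounded open interval $J\supset[a,b]$.

(C1) $E\|\Gamma\|^r+E\|\Gamma\eta\|^r<\infty$ for some $r>2/(1-\rho)$.

(C2) The cluster sizes $n_i$ are bounded.

(C3) The functions $f$, $\Omega$ and $\Lambda$ are bounded on $J$. On $[a,b]$, $f$ is positive and $\Omega$ is positive definite. Each $g\in\{f,\Omega,\tau\}$ satisfies $\|g(v)-g(u)\|\le C|v-u|$ for $u\in[a,b]$ and $v\in J$.

(C4) $E(X_{ij}^T\Sigma X_{il}\,\Gamma_{ij}\Gamma_{il}^T|U_{ij}=u,U_{il}=v)$ is bounded over $u,v\in J$, all $i$ and $j\ne l$.

(C5) $K$ is a symmetric density that vanishes outside $[-c_0,c_0]$ and is continuous and of bounded variation on that interval. If $K(c_0)=0$, then $K$ is absolutely continuous and $\int\dot K^2<\infty$.

Conditions (C2)–(C5) follow from the hypotheses of Theorem 6 in [14], read at every point of $[a,b]$ and uniformly over clusters. In the notation of that paper, $\Lambda=\sigma^2\Omega+\Xi_1$. Its kernel is piecewise monotone, and so has bounded variation.

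We use two lemmas.

LEMMA 1. *Let $V_1,\ldots,V_m,W_1,\ldots,W_m$ be independent centered random vectors in $\mathbb R^N$, $N\ge2$. For $1<r\le3$, suppose that*

$$L=\sum_i(E\|V_i\|^r+E\|W_i\|^r)<\infty.$$

*Put $\Delta=\sum_i\|\operatorname{cov}V_i-\operatorname{cov}W_i\|$ if $r>2$, and $\Delta=0$ otherwise. For real $t$, $\delta>0$ and $\lambda=4\delta^{-1}\log N$,*

$$P\Big(\Big\|\sum_iV_i\Big\|\le t\Big)\le P\Big(\Big\|\sum_iW_i\Big\|\le t+\delta\Big)+\frac3N+C(\lambda^rL+\lambda^2\Delta), \tag{A.1}$$

*where $C$ is absolute. In particular, with all $V_i=0$ and $t=0$,*

$$P\Big(\Big\|\sum_iW_i\Big\|>\delta\Big)\le\frac3N+C(\lambda^rL+\lambda^2\Delta). \tag{A.2}$$

PROOF. Append to each vector its negative. This leaves $L$ and $\Delta$ unchanged and turns the norm into the largest of $2N$ coordinates. On $\mathbb R^{2N}$, define

$$A(x)=\sum_{j=1}^{2N}e^{\lambda(x_j-t-\delta/2)},\qquad F(x)=e^{-A(x)}.$$

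Since $e^{\lambda\delta/2}=N^2$, we have $A\le2/N$ when $\max_jx_j\le t$, and $A\ge N^2$ when $\max_jx_j>t+\delta$. Thus

$$I(\max_jx_j\le t)-2/N\le F(x)\le I(\max_jx_j\le t+\delta)+1/N. \tag{A.3}$$

The absolute values of the partial derivatives of $F$ of orders one, two and three sum to at most

$$\lambda Ae^{-A},\qquad \lambda^2(A+A^2)e^{-A},\qquad \lambda^3(A+3A^2+A^3)e^{-A}.$$

These are bounded by $C\lambda$, $C\lambda^2$ and $C\lambda^3$. Let $k=1$ if $r\le2$ and $k=2$ otherwise. The Taylor polynomial of degree $k$ at $x$ therefore approximates $F(x+v)$ with error at most

$$C\min\{(\lambda\|v\|)^k,(\lambda\|v\|)^{k+1}\}\le C(\lambda\|v\|)^r.$$

Apply this at $x=\sum_{l<i}V_l+\sum_{l>i}W_l$, with $v=V_i$ and with $v=W_i$. By independence, the linear terms have mean zero. The means of the quadratic terms, if present, differ by at most $C\lambda^2\|\operatorname{cov}V_i-\operatorname{cov}W_i\|$. Telescoping over $i$ gives

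$$\Big|EF\Big(\sum_iV_i\Big)-EF\Big(\sum_iW_i\Big)\Big|\le C(\lambda^rL+\lambda^2\Delta).$$

Now use (A.3). $\square$

The second lemma is the only result we quote. It concerns one fixed Gaussian process, and the proof in [14] also rests on it, through [1].

LEMMA 2. *Let $G$ be a centered stationary Gaussian process with continuous paths. Suppose its covariance $R$ has compact support and $R(t)=1-D|t|^\gamma+o(|t|^\gamma)$ as $t\to0$, where $D>0$ and $\gamma\in\{1,2\}$. Put $H_1=1$, $H_2=\pi^{-1/2}$ and $z=(2\log\ell)^{1/2}$. Then, as $\ell\to\infty$,*

$$P\Big\{z\Big(\sup_{[0,\ell]}|G|-z\Big)-\log\frac{D^{1/\gamma}H_\gamma z^{2/\gamma-1}}{\sqrt{2\pi}}<x\Big\}\to\exp(-2e^{-x}).$$

See Bickel and Rosenblatt [1], Theorem A1 and Corollary A1, or Seleznjev [12].

PROOF OF THEOREM 1. Since $\rho<1/3$, we may take $r\le3$ in (C1). Shrink $J$ so that $f$, $\tau$ and the smallest eigenvalue of $\Omega$ are bounded away from zero on it. Take $n$ so large that only observations with $U_{ij}\in J$ receive positive weight. All estimates below are uniform in $u,v\in[a,b]$.

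*Step 1: The Gaussian target.* Let $G$ be centered, stationary and Gaussian, with covariance $R(t)=\nu_0^{-1}\int K(s)K(s+t)\,ds$. Then

$$2\nu_0\{1-R(t)\}=\int\{K(s+t)-K(s)\}^2\,ds.$$

If $K(c_0)=0$, the integral is $t^2\int\dot K^2+o(t^2)$. If $K(c_0)\ne0$, the two intervals on which just one argument lies in the support contribute $2K^2(c_0)|t|+o(|t|)$. The rest is $o(|t|)$, because the difference tends to zero uniformly there and its $L^1$ norm is $O(|t|)$ by bounded variation.

In both cases $E|G(t)-G(s)|^4\le C|t-s|^2$, so $G$ has a continuous version. Put $G_n(u)=G((u-a)/h)$. Lemma 2, with $(\gamma,D)=(2,\lambda_K/2)$ or $(1,K^2(c_0)/\nu_0)$, gives

$$P\Big\{a_n\Big(\sup_{[a,b]}|G_n|-\omega_n\Big)<x\Big\}\to\exp(-2e^{-x}). \tag{A.4}$$

*Step 2: Moments.* Define

$$M_i=(nh)^{-1/2}\sum_j\|\Gamma_{ij}\|\big[1+|\eta_{ij}|+\{E(\eta_{ij}^2|\mathcal D)\}^{1/2}\big].$$

Then $\|\xi_i(u)\|\le CM_i$ and $\|S_i(u)\|+\|B_i(u)\|\le CM_i^2$. By (C1), (C2) and Jensen's inequality,

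$$\sum_iEM_i^r\le Cn(nh)^{-r/2}=Cn^{-\kappa},\qquad \kappa=r(1-\rho)/2-1>0. \tag{A.5}$$

A change of variable, (C3) and the symmetry of $K$ give

$$ES(u)=\bar S(u)+O(h),\qquad \bar S(u)=\operatorname{diag}(1,\mu_2)\otimes f(u)\Omega(u).$$

With $\mathbf k(t)=K(t)(1,t)^T$, we also have

$$E\xi_i(u)\xi_i(v)^T=\frac{n_i}n\int\mathbf k(t)\,\mathbf k\Big(t+\frac{u-v}h\Big)^T\otimes(f\Lambda)(u+ht)\,dt+O(h/n). \tag{A.6}$$

The integral comes from the terms $j=l$ of the double sum. A term with $j\ne l$ requires the independent variables $U_{ij}$ and $U_{il}$ to fall in two windows of length $2c_0h$. By (C4), it contributes $(nh)^{-1}O(h^2)$. In particular, (A.6) is $O(1/n)$.

Put $w=(\nu_0f\tau)^{-1/2}\Omega^{-1}\mathbf c$, so that $w^Tf\Lambda w=1/\nu_0$ on $J$. Let

$$\psi=(w^T,\mathbf 0^T)^T,\qquad V_i(u)=\psi(u)^T\xi_i(u),\qquad V=\sum_iV_i.$$

Where the integrand in (A.6) is nonzero, $u+ht$ is within $c_0h$ of both $u$ and $v$. There, by (C3), $w(u)$ and $w(v)$ both equal $w(u+ht)+O(h)$. Hence

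$$EV_i(u)V_i(v)=\frac{n_i}nR\Big(\frac{u-v}h\Big)+O(h/n). \tag{A.7}$$

Let $\bar B=EB$, which is bounded by (A.6). Summing (A.7) with $u=v$ gives $\psi^T\bar B\psi=1+O(h)$. Since $\psi$ is a positive multiple of $\bar S^{-1}\tilde{\mathbf c}$,

$$\Psi(\bar S(u),\bar B(u))=\psi(u)+O(h). \tag{A.8}$$

*Step 3: A fine grid.* Let $\mathcal G$ be an equally spaced grid of $O(n^3)$ points from $a$ to $b$, with spacing at most $n^{-3}$. Write $u'$ for the largest grid point not exceeding $u$, and put $\|g\|_{\mathcal G}=\max_{u\in\mathcal G}\|g(u)\|$.

By a union bound, with probability $1-O(1/n)$ the $U_{ij}$ in $J$ are more than $n^{-3}$ apart. The corresponding intervals $[t_{ij}(u),t_{ij}(u')]$ are then disjoint. For $\phi(t)=t^kK(t)$, $k=0,1,2$, the definition of total variation therefore gives

$$\sum_{i,j}|\phi(t_{ij}(u))-\phi(t_{ij}(u'))|\le C.$$

Let $M=\max_iM_i$, which is $O_P(n^{-\kappa/r})$ by (A.5). On the same event,

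$$\|\xi(u)-\xi(u')\|\le CM,\qquad \|S(u)-S(u')\|+\|B(u)-B(u')\|\le CM^2. \tag{A.9}$$

For $B$, change the two kernel factors in each term one at a time.

For $G_n$, bisect the grid $k$ times. There are $O(2^kn^3)$ increments between adjacent points, each with fourth moment $O\{(2^{-k}n^{-3}/h)^2\}$. The largest thus has $L^4$ norm at most $C(2^{-k}n^{-3}h^{-2})^{1/4}$. Summing over $k$ and using continuity,

$$\sup_u|G_n(u)-G_n(u')|=O_P(n^{-1/2}). \tag{A.10}$$

*Step 4: Three applications of Lemma 1.* Regard a function on $\mathcal G$ as the vector of all its entries. In each application, $N\to\infty$ and $\log N=O(\log n)$.

(a) Apply (A.2) to $(S_i-ES_i,\,B_i-EB_i)$, with exponent $r/2\in(1,2)$ and $\delta=(\log n)^{-3}$. Here $\Delta=0$, and $L=O(n^{-\kappa})$ by (A.5). Hence

$$\|S-\bar S\|_{\mathcal G}+\|B-\bar B\|_{\mathcal G}=O_P\{(\log n)^{-3}\}.$$

(b) Apply (A.2) to $\xi_i$, with exponent $r$ and $\delta=(\log n)^2$. Here $\lambda=O(1/\log n)$, $L=O(n^{-\kappa})$, and $\Delta=O(1)$ by (A.6). Hence

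$$\|\xi\|_{\mathcal G}=O_P\{(\log n)^2\}.$$

The matrices $\bar S$, $\bar S^{-1}$ and $\bar B$ are bounded, and the denominator of $\Psi(\bar S,\bar B)$ is bounded away from zero. So $\Psi$ is defined and uniformly Lipschitz on balls of a fixed radius about the points $(\bar S(u),\bar B(u))$. By (a), (A.8) and (A.9), $T$ is defined throughout $[a,b]$ with probability tending to one, and

$$\Psi(S(u),B(u))=\psi(u')+O_P\{(\log n)^{-3}\}.$$

Insert this in (2.1) and use (b) and (A.9) to obtain

$$\sup_u|T(u)-V(u')|=O_P(1/\log n). \tag{A.11}$$

(c) Let $W_i=(n_i/n)^{1/2}G_n^{(i)}$, where the $G_n^{(i)}$ are copies of $G_n$, independent of each other and of the data. Then $\sum_iW_i$ has the law of $G_n$. Compare the $V_i$ with the $W_i$, using exponent $r$ and $\delta=1/\log n$.

By (A.7), $\Delta=O(h)$. The Gaussian tail bound and a union bound give $E\|G_n\|_{\mathcal G}^r\le C(\log n)^{r/2}$, so

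$$L\le Cn^{-\kappa}+Cn^{1-r/2}(\log n)^{r/2}.$$

As $\lambda=O\{(\log n)^2\}$, the error in (A.1) tends to zero. Applying (A.1) in both directions gives, uniformly in $t$,

$$P(\|G_n\|_{\mathcal G}\le t-\delta)-o(1)\le P(\|V\|_{\mathcal G}\le t)\le P(\|G_n\|_{\mathcal G}\le t+\delta)+o(1).$$

Take $t=\omega_n+x/a_n$. Since $a_n=O\{(\log n)^{1/2}\}$, the shift $\delta$ and the errors in (A.10) and (A.11) are all $o_P(1/a_n)$. The theorem follows from (A.4) and the continuity of the limit law. $\square$

PROOF OF THEOREM 2. Choose $d'$ with $d<d'<2/(1-\rho)$, and put $\zeta=1-(1-\rho)d'/2>0$. Take $p=q=n_i=1$, $[a,b]=[0,1]$, $\mathbf c=(1,0,0)^T$ and $K=\frac12I_{[-1,1]}$. Let every coefficient function be $u^2$.

Let $U$, $Z$, $\varepsilon$, $X$ and $e$ be independent. Here $U$ is uniform on $[-1,2]$, $Z$ is a fair random sign and $\varepsilon$ is standard normal. The variables $X$ and $e$ are symmetric, with

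$$P(X^2>x)=x^{-d'},\qquad P(|e|>x)=x^{-5},\qquad x\ge1.$$

Then $|X|\ge1$, $E|X|^{2d}<\infty$ and $Ee^4<\infty$. Also $\Omega=\operatorname{diag}(EX^2,EX^2,1)$, and $\Lambda$ is finite and constant. Conditions (1)–(9) of [14] hold.

Since $E\|\Gamma\|^3<\infty$, the argument for $S$ in Steps 2, 3 and 4(a) applies with $r=3$ and $M_i=(nh)^{-1/2}\|\Gamma_i\|$. It shows that $S\to\bar S$ uniformly in probability. When $|U_i-u|\le h$ we have $\|\Phi_i(u)\|\le|X_i|$, and so, uniformly over such $i$ and $u$,

$$\tilde{\mathbf c}^TS(u)^{-1}\Phi_i(u)=\{3/EX^2+o_P(1)\}X_i.$$

Moreover, $\operatorname{var}(\eta_i|\mathcal D)\le CX_i^2$. Given $\mathcal D$, the variable $T(U_i)$ is linear in the errors and random effects. With probability tending to one, for every $U_i\in[0,1]$, the square of the coefficient of $e_i$ in $T(U_i)$ is therefore at least

$$\frac{X_i^4}{C(X_i^4+Q_i)},\qquad Q_i=\sum_{l\ne i}X_l^4\,I(|U_l-U_i|\le h). \tag{A.12}$$

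The number of indices with $U_i\in[0,1]$ and $X_i^4>nh$ is binomial with mean $n^\zeta/3$. Since $E(Q_i|X_i,U_i)\le Cnh$, the expected number of these with $Q_i>nh\log n$ is $O(n^\zeta/\log n)$. Let $\mathcal I$ be the set of those that remain. It is determined by $\mathcal D$, and with probability tending to one it has at least $n^\zeta/4$ elements. For each of them, (A.12) is at least $1/(C\log n)$.

As $P(|e|>n^{\zeta/6})=n^{-5\zeta/6}$, with probability tending to one some $i\in\mathcal I$ has $|e_i|>n^{\zeta/6}$. Choose the first such $i$. For large $n$, the term in $e_i$ contributes more than $n^{\zeta/7}$ in absolute value to $T(U_i)$.

The choice of $i$ does not involve the signs of the random effects. Given everything else, the sign of $e_i$ is therefore fair, and at least one of its two values gives $|T(U_i)|>n^{\zeta/7}$. This proves the theorem with $\epsilon=\zeta/7$. $\square$
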